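\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Price of Generative Plug and Play:\\
The Worst-Case Query Exponent of Posterior Sampling\\ from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Plug-and-Play (GPnP) aims to sample a posterior distribution while using the prior only through its proximal generator. We determine how many generator calls this task requires in compressed sensing, over all algorithms and in the worst case over priors. Suppose that the support of the prior is covered by $e^k$ balls whose radius is the noise level, and that there are $m$ noisy Gaussian measurements. We assume that $m$ is at least a fixed multiple of $k$, that $m$ is much smaller than the image dimension, and that the dimension and the signal norm are polynomial in $k$. Then, up to polynomial factors, the optimal number of calls for a fixed average total variation error is $e^{(1+o(1))\Phi}$, where
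$$
\Phi = k-\frac m2\left(1-e^{-2k/m}\right).
$$

In particular, polynomially many calls suffice if and only if $m$ is at least of order $k^2/\log k$, although order $k$ measurements suffice for reconstruction. The upper bound is an explicit algorithm that uses an exact generator and needs no convexity, smoothness or mixing assumption. The lower bound needs no complexity assumption. It also holds for pixel subsampling, in Wasserstein distance, and for algorithms that call the proximal map or a slightly noisy MMSE denoiser.
\end{abstract}

\noindent{\bf Keywords:} Plug and Play, posterior sampling, compressed sensing, query complexity

\section{Introduction}

Plug-and-Play (PnP) methods \cite{pnp} solve inverse problems by treating the prior as a black box. Bouman and Buzzard \cite{gpnp} carried this design from reconstruction to posterior sampling. Their GPnP method replaces the proximal map of the prior with a {\em proximal generator}, which draws from the prior multiplied by an isotropic Gaussian. The same object appears in the split Gibbs sampler \cite{vono} and as the restricted Gaussian oracle of \cite{lst}. It can be implemented with a diffusion model, and the resulting chains have asymptotic and stationarity guarantees \cite{xuchi,pnpdm}. These guarantees do not say whether sampling through this interface is about as cheap as reconstruction.

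Compressed sensing is a natural place to ask, because reconstruction there is well understood. A posterior sample recovers the image once the number of Gaussian measurements is of the order of the log covering number of the prior \cite{jalal}. Iterations built on a projection or a denoiser also succeed with a number of measurements proportional to the complexity of the model \cite{blumensath,damp}.

Much less is known about the cost of producing the sample. Efficient samplers exist for special priors, such as log-concave ones \cite{xgp}. For $s$-sparse product priors, about $s^3$ measurements were shown to suffice in \cite{kumar}, and this was recently reduced to about $s$ \cite{lxc}. For general priors, posterior sampling is hard under cryptographic or complexity assumptions \cite{gupta,bruna,moitra}. Those reductions use specially chosen forward models, and they do not tell us how the cost falls as random measurements are added.

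In this paper, we find the exact exponential cost of black-box posterior sampling from Gaussian measurements. Our main result is a pair of matching bounds, valid in the asymptotic regime \eqref{eq:regime} below and in the worst case over priors of log covering number $k$. The exponent is the function $\Phi$ of the abstract, which is close to $k^2/m$ when $m\gg k$. So sampling is exponentially expensive with order $k$ measurements, and it becomes polynomial for all such priors with order $k^2/\log k$ measurements. In particular, the near-linear measurement count of \cite{lxc} cannot be extended to black-box priors.

Several of our tools are borrowed. The upper bound uses the Gaussian conditioning technique from the analysis of approximate message passing \cite{bolthausen,bayati}, a pointwise relation between information and estimation \cite{venkat}, and importance resampling \cite{chatterjee}. The function $\psi$ in \eqref{eq:psi} is familiar from the replica formula for mutual information \cite{reeves}. The lower bound uses a random codebook, as does the polynomial lower bound of \cite{xunprice} for unconditional sampling with inexact scores.

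\section{The Cost of Generative PnP}
\label{sec:theory}

We consider the linear forward model
\begin{equation}
\label{eq:model}
Y=AX+W ,
\end{equation}
where the image $X\in\RR^d$ has prior $p$, the matrix $A$ is $m\times d$, and $W\sim N(0,I_m)$. The three are independent, and the image is measured in units of the noise. Unless we say otherwise, $A$ has independent $N(0,1/m)$ entries. The posterior distribution is
$$
\pi(dx)\propto L(x)\,p(dx),\qquad L(x)=\exp\left\{\tfrac12\|Y\|^2-\tfrac12\|Y-Ax\|^2\right\}.
$$

Let $\cP(k,R)$ be the set of priors whose support lies in $\{\|x\|\le R\}$ and can be covered by at most $e^k$ balls of radius one. For example, any prior on $s$-sparse vectors of norm at most $R$ belongs to this class with $k=O(s\log (dR))$. We study sequences of problems in which, for a fixed constant $a\ge1$,
\begin{equation}
\label{eq:regime}
k\to\infty,\qquad m\ge k/a,\qquad m/d\to0,\qquad R^2/k\to\infty,\qquad d,R\le k^a .
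\end{equation}
The letter $C$ denotes constants that depend only on $a$.

\subsection{Modular Samplers}

A call to the prior proximal generator $F_0(v;\gamma)$ returns a fresh sample from the distribution proportional to
$$
\exp\left\{-\frac{1}{2\gamma^2}\|x-v\|^2\right\}p(dx).
$$
A {\em modular sampler} is any randomized algorithm that is given $A$, $Y$, $k$ and $R$, calls $F_0$ at adaptively chosen arguments $(v,\gamma)$, and returns a point $\hat X$. It has no other access to $p$. The ideal GPnP chain is a modular sampler under any annealing schedule.

Write $\hat\pi$ for the law of $\hat X$ given $(A,Y)$. The {\em error} of the sampler is $\EE\,\mathrm{TV}(\hat\pi,\pi)$, averaged over $(A,Y)$ drawn from \eqref{eq:model}.

\subsection{The Query Exponent}

Define
\begin{equation}
\label{eq:Phi}
\Phi=k-\frac m2\left(1-e^{-2k/m}\right).
\end{equation}
The next two theorems, whose proofs are in the appendix, show that $e^\Phi$ is the cost of modular sampling.

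\begin{thm}
\label{th:upper}
Assume \eqref{eq:regime} and fix $\eta\in(0,1)$. For all large $k$, there is a modular sampler that has error at most $\eta$ for every $p\in\cP(k,R)$ and uses at most
$$
k^{C}e^{(1+\eta)\Phi}
$$
generator calls and elementary operations on real numbers.
\end{thm}

For the lower bound we give the sampler two more kinds of call. The hard priors are uniform on finite sets, so their {\em proximal map} returns a point of the set nearest to $v$, with ties broken uniformly at random. A {\em denoiser call of precision $\delta$} returns the mean of $F_0(v;\gamma)$, which is the MMSE denoiser, plus fresh $N(0,\delta^2I)$ noise. We write $W_1$ for the Wasserstein distance.

\begin{thm}
\label{th:lower}
Assume \eqref{eq:regime} and $\Phi\to\infty$. Let $A$ be Gaussian as above, or any fixed matrix with $AA^T=(d/m)I$. Fix $\eta\in(0,1)$, and let $\delta\in(0,1]$ depend arbitrarily on $k$. Suppose that a sampler makes at most
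$$
\delta\,d^{-3}e^{(1-\eta)\Phi}
$$
calls in total to the generator, the proximal map and the denoiser of precision $\delta$. Then there is a prior $p\in\cP(k,R)$, uniform on at most $e^k$ points of a common norm $\sqrt s$ with $s=\Theta(k)$, for which
$$
\EE\,\mathrm{TV}(\hat\pi,\pi)\ge1-o(1)
\qquad\text{and}\qquad
\EE\,W_1(\hat\pi,\pi)\ge(1-o(1))\sqrt s .
$$
\end{thm}

The constant output $\hat X=0$ has Wasserstein error exactly $\sqrt s$ on this prior. So with too few calls, a sampler does asymptotically no better than one that ignores the data.

\begin{cor}
\label{cor:main}
Assume \eqref{eq:regime} and fix $\epsilon\in(0,1)$. Let $Q^*$ be the least positive number of generator calls with which some modular sampler has error at most $\epsilon$ on all of $\cP(k,R)$. Then
$$
\log Q^*=(1+o(1))\,\Phi+O(\log k).
$$
In particular, $Q^*$ is polynomial in $k$ if and only if $m=\Omega(k^2/\log k)$.
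\end{cor}

This follows from the two theorems, since the lower bound is trivial when $\Phi\le\log k$, and since $\Phi=\Theta(k^2/m)$ under \eqref{eq:regime}.

To see where $\Phi$ comes from, set
\begin{equation}
\label{eq:psi}
\psi(u)=\frac m2\left(\log(1+u)-\frac{u}{1+u}\right),\qquad u^*=e^{2k/m}-1 .
\end{equation}
Suppose that the unknown part of the image has squared norm $mu$. The measurements carry up to $\frac m2\log(1+u)$ nats about it, while an isotropic Gaussian summary of them carries up to $\frac m2\frac u{1+u}$ nats. The remainder $\psi(u)$ has to be supplied by trial and error. The worst case occurs when the first quantity equals $k$, that is, at $u=u^*$, and $\psi(u^*)=\Phi$. Under \eqref{eq:regime}, $u^*=\Theta(k/m)$ is bounded. Since $\psi'(u)=mu/(2(1+u)^2)$, the function $\psi$ is increasing and
\begin{equation}
\label{eq:scale}
\psi(yu)\le y^2\psi(u)\qquad\text{for } y\ge1 .
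\end{equation}

\section{Sampling at the Optimal Cost}
\label{sec:algorithm}

This section describes the sampler of Theorem~\ref{th:upper}. It is convenient to write the proximal distributions as
$$
q_{\theta,\lambda}(dx)=\frac{1}{Z(\theta,\lambda)}\exp\left\{\ip{\theta}{x}-\frac\lambda2\|x\|^2\right\}p(dx),\qquad\lambda>0 .
$$
This is the law of $F_0(\theta/\lambda;\lambda^{-1/2})$. It is also the posterior of $X$ given the observation $\theta=\lambda X+\sqrt\lambda\,\Xi$ with $\Xi\sim N(0,I)$. The sampler alternates a prior step and a forward step to build a list of such distributions. It then corrects their mixture by importance resampling.

\subsection{Prior Model Step}

Given $(\theta,\lambda)$, draw $S$ uniformly from $(0,\lambda)$, and then draw
$$
\theta'\sim N\left(\tfrac S\lambda\theta,\;S\left(1-\tfrac S\lambda\right)I\right),\qquad X'\sim q_{\theta',S}.
$$
Let $\bar c(\theta,\lambda)=\EE X'$. This is the denoiser averaged over all noisier versions of its input, a form of the progressive mixture estimator \cite{yangbarron}. We define $\mathrm{Center}(\theta,\lambda)$ to be the average of $\lceil kR^2\rceil$ independent copies of $X'$. It lies within distance one of $\bar c(\theta,\lambda)$ with probability at least $1-1/k$.

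\subsection{Forward Model Step}
\label{sec:rounds}

The number of rounds is $t=\lceil\log^2k\rceil$ if $m\le k^{3/2}$, and $t=\lceil5a\rceil$ otherwise. In the first case $\Phi\ge\sqrt k/C$. So in both cases
\begin{equation}
\label{eq:overhead}
t\log k\le C\log k+o(\Phi)\qquad\text{and}\qquad t\log k=o(k).
\end{equation}

The forward step needs $t+1$ scalar facts about $X$, and the sampler tries every possibility. A {\em guess} is a vector $(r,\alpha_1,\dots,\alpha_t)$ of integer multiples of $k^{-C_1}$ with $0\le r\le R+1$ and $\sum_j\alpha_j^2\le r^2$. Here $C_1$ is a large constant depending on $a$. The set $\Gamma$ of guesses has size at most $k^{Ct}$. For a given guess, put
$$
\tau_j^2=1+\frac1m\Big(r^2-\sum_{i=1}^j\alpha_i^2\Big),\qquad 0\le j\le t .
$$

The {\em run} for this guess builds orthonormal vectors $e_1,\dots,e_t\in\RR^d$ and $f_0,\dots,f_t\in\RR^m$. We write $\Pi_j$ for the projection onto the span of $e_1,\dots,e_j$, and $z_j=\sum_{i=1}^j\alpha_ie_i$. Thus $\Pi_0=0$ and $z_0=0$.

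Round $0$ begins with $f_0=Y/\|Y\|$ and $b_0=\|Y\|$. Round $j\ge1$ begins as follows.
\begin{enumerate}
\item Compute $c_j=\mathrm{Center}(\theta_{j-1},\lambda_{j-1})$.
\item By a fixed rule, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ such that $\Pi_jc_j=c_j$.
\item Write the component of $Ae_j$ orthogonal to $f_0,\dots,f_{j-1}$ as $h_jf_j$, with $h_j>0$ and $\|f_j\|=1$. Set $b_j=-h_j\alpha_j$.
\end{enumerate}
Every round $j\ge0$ ends with the update
\begin{equation}
\label{eq:update}
\begin{aligned}
g_j&=(I-\Pi_j)A^Tf_j+\Pi_j\xi_j, &\qquad \beta_j&=b_j/\tau_j^2,\\
\theta_j&=\theta_{j-1}+\beta_jg_j+\beta_j^2z_j/m, &\qquad \lambda_j&=\lambda_{j-1}+\beta_j^2/m,
\end{aligned}
\end{equation}
where $\theta_{-1}=0$, $\lambda_{-1}=0$, and the $\xi_j\sim N(0,I/m)$ are independent.

All runs use the same $\xi_j$, and runs that agree on $r,\alpha_1,\dots,\alpha_{j-1}$ share the center $c_j$. We say that a guess {\em fits $x$ through round $j$} if $r$ is $\|x\|$ rounded up to the grid and $\alpha_i$ is $\ip{e_i}{x}$ rounded toward zero for all $i\le j$. Because $e_j$ does not depend on $\alpha_j,\dots,\alpha_t$, exactly one guess fits $X$ through round $t$.

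\subsection{The Full Algorithm}

Figure~\ref{fig:alg} lists the steps. The normalizing constants are estimated by path sampling \cite{gelman}, using
\begin{equation}
\label{eq:path}
\log Z(\theta,\lambda)=\int_0^1\!\int\left(\ip{\theta}{x}-\frac\lambda2\|x\|^2\right)q_{y\theta,y\lambda}(dx)\,dy .
\end{equation}
One generator call at a uniformly random $y$ gives an unbiased estimate of \eqref{eq:path}. The sample sizes in steps 2 and 3 are set in the proof.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{
\begin{enumerate}
\item Carry out the run for every guess. Collect all $(t+1)|\Gamma|$ pairs $(\theta_j,\lambda_j)$ in a list.
\item For each pair in the list, compute an estimate $\hat Z(\theta,\lambda)$ from \eqref{eq:path}.
\item Draw $M$ independent points from the uniform mixture $\bar q$ of the listed $q_{\theta,\lambda}$.
\item Return one of these points, choosing $x$ with probability proportional to
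$$
L(x)\Big/\sum_{(\theta,\lambda)}\frac{\exp\{\ip{\theta}{x}-\lambda\|x\|^2/2\}}{\hat Z(\theta,\lambda)} .
$$
\end{enumerate}}}
\caption{A modular sampler that attains the exponent $\Phi$.}
\label{fig:alg}
\end{figure}

\section{Special Cases}

\subsection{Reconstruction versus Sampling}

For comparison, we recall the standard analysis of PnP with a projection \cite{blumensath}. Let $p$ have at most $e^k$ atoms, each of norm at most $R$, and let $m$ exceed a large constant times $k$. Starting from $x_0=0$, let $x_{j+1}$ be the atom nearest to $v_j=x_j+A^T(Y-Ax_j)$.

By a union bound, with high probability all unit vectors $e,e'$ that point from $X$ to an atom satisfy $|\ip{e}{(I-A^TA)e'}|\le1/4$ and $\ip{e}{A^TW}\le2\sqrt k$. Since $\|x_{j+1}-X\|^2\le2\ip{v_j-X}{x_{j+1}-X}$, we get
$$
\|x_{j+1}-X\|\le\tfrac12\|x_j-X\|+4\sqrt k .
$$
So $O(\log R)$ calls to the proximal map give error $O(\sqrt k)$. For the same class of priors, and with $m$ any fixed multiple of $k$, sampling takes $e^{\Theta(k)}$ calls. Table~\ref{tab:Phi} gives the constant.

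\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$m/k$ & 1 & 2 & 4 & 10 & 100\\ \hline
$\Phi/k$ & 0.568 & 0.368 & 0.213 & 0.094 & 0.010\\ \hline
\end{tabular}
\caption{The query exponent per unit of prior complexity.}
\label{tab:Phi}
\end{table}

\subsection{Subsampling}

Suppose that we observe any fixed set of $m$ pixels with Gaussian noise of any positive variance. After rescaling the data and the image, this is \eqref{eq:model} with $AA^T=(d/m)I$. So Theorem~\ref{th:lower} applies to the sparse interpolation problem of \cite{gpnp} in the regime \eqref{eq:regime}. We do not claim a matching upper bound for this matrix.

\subsection{GPnP with a Denoiser}

The practical algorithm of \cite{gpnp} uses its denoiser only through the expression $\beta\,\mathrm{Denoise}(x)+\sqrt\beta\,\sigma\,\Xi$, where $\Xi\sim N(0,I)$ and $\sigma\ge\sigma_{min}$. With the exact MMSE denoiser, this can be simulated by one call of precision $\delta=\min\{1,\sigma_{min}/\sqrt\beta\}$. Theorem~\ref{th:lower} therefore bounds the worst-case number of iterations that this algorithm needs for a nontrivial Wasserstein error, under any annealing schedule.

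\section{Conclusion}

For Gaussian measurements in the regime \eqref{eq:regime}, the worst-case cost of posterior sampling through a proximal generator has exponent $k-\frac m2(1-e^{-2k/m})$. Polynomial cost therefore requires nearly the square of the number of measurements that reconstruction needs, and that number is enough for every prior in the class.

These are worst-case statements, and particular priors can be much easier. The upper bound assumes an exact generator, and we have not optimized its polynomial factor. The lower bound does not cover algorithms that read a noiseless MMSE denoiser to infinite precision.

\appendix

\section{Proofs}

\subsection{The Upper Bound}

We begin with two lemmas. The first bounds the error of the center by the information in its input.

\begin{lemma}
\label{lem:center}
Let $X\sim p$ be bounded and $\theta=\lambda X+\sqrt\lambda\,\Xi$ with $\Xi\sim N(0,I)$ independent of $X$. Let $\iota=\log\frac{dq_{\theta,\lambda}}{dp}(X)$. Then for $\epsilon\in(0,1)$,
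$$
\EE\exp\left\{\epsilon\left(\frac{(1-\epsilon)\lambda}{2}\|X-\bar c(\theta,\lambda)\|^2-\iota\right)\right\}\le1 .
$$
\end{lemma}

\begin{proof}
Let $B$ be a Brownian motion independent of $X$, put $\theta(y)=yX+B_y$, and take $\theta=\theta(\lambda)$. Let $\hat x_y$ be the mean of $q_{\theta(y),y}$. It\^o's formula gives $d\log Z(\theta(y),y)=\ip{\hat x_y}{d\theta(y)}-\frac12\|\hat x_y\|^2dy$. Hence, as in \cite{venkat},
$$
\iota=U+\tfrac12V,\qquad U=\int_0^\lambda\ip{X-\hat x_y}{dB_y},\qquad V=\int_0^\lambda\|X-\hat x_y\|^2dy .
$$
The exponential martingale satisfies $\EE\, e^{-\epsilon U-\epsilon^2V/2}\le1$, and its exponent equals $\epsilon((1-\epsilon)V/2-\iota)$.

Given $(X,\theta)$, the path $\theta(\cdot)$ is a Brownian bridge from $0$ to $\theta$. So the conditional mean of $\lambda^{-1}\int_0^\lambda\hat x_y\,dy$ is $\bar c(\theta,\lambda)$, and $\EE[V\mid X,\theta]\ge\lambda\|X-\bar c(\theta,\lambda)\|^2$. Since $\iota$ is a function of $(X,\theta)$, the conditional Jensen inequality finishes the proof.
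\end{proof}

The second lemma compares a run with an exact Gaussian observation of the image. Let $P_0$ be the law under which $Y\sim N(0,I)$ is independent of $A$, with the sampler still calling the generator of $p$. The law given $X=x$ is then $P_x=L(x)P_0$.

Fix a guess. Let $\cF_j$ be generated by $Y$, the random draws of its run through round $j$, and the products $Ae_i$ and $A^Tf_i$ for $i\le j$. Define
$$
u_j=\|(I-\Pi_j)x\|^2/m,\qquad L_j(x)=\EE_0[L(x)\mid\cF_j],
$$
$$
E_j(x)=\frac{1}{\tau_0\cdots\tau_{j-1}\,\tau_j^{m-j}}
\exp\left\{\frac{\|Y\|^2}2+\sum_{i=0}^j\left(\beta_i\ip{g_i}{x-z_i}-\frac{\beta_i^2\|x-z_i\|^2}{2m}-\frac{b_i^2}{2\tau_i^2}\right)\right\}.
$$
By \eqref{eq:update}, $q_{\theta_j,\lambda_j}$ is proportional to $E_j\,p$.

\begin{lemma}
\label{lem:run}
For $\|x\|\le R$ and $0\le j\le t$, the following hold.
\begin{enumerate}
\item[(i)] Under $P_x$,
$$
\log\frac{L(x)}{L_j(x)}=\frac{m-j-1}{2}\log(1+u_j)-\frac{u_j}{2(1+u_j)}\,T,
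$$
where $T$ has law $\chi^2_{m-j-1}$ given $\cF_j$.
\item[(ii)] $E_j(x)P_0$ is a probability measure. Under it, $\theta_j=\lambda_jx+\sqrt{\lambda_j}\,\Xi$ with $\Xi\sim N(0,I)$ independent of $\lambda_j$. Moreover
$$
\lambda_j=\sum_{i=0}^j\left(\tau_i^{-2}-\tau_{i-1}^{-2}\right)\frac{T_i}m,
$$
where $\tau_{-1}^{-2}=0$ and the $T_i\sim\chi^2_{m-i}$ are independent.
\item[(iii)] Suppose that the guess fits $x$ through round $j$, and that $\|Y\|$, $h_i$ and $\|g_i\|$ are at most $k^{2a}$ for $i\le j$. If $C_1$ is large enough, then $|\tau_j^2-1-u_j|\le1/k$ and
$$
L_j(x)\le K E_j(x),\qquad K=e\,(R+1)^{t+1}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Work first under $P_0$, and reveal the products in the order in which the run uses them. Each product reads one row or column of $A$ in orthonormal bases chosen from the past. By rotation invariance and induction, the block of $A$ that has not been read has independent $N(0,1/m)$ entries given the past. Hence, given what precedes them,
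\begin{equation}
\label{eq:fresh}
mh_i^2\sim\chi^2_{m-i}\qquad\text{and}\qquad g_i\sim N(0,I/m).
\end{equation}

(i) The vectors $Y,Ae_1,\dots,Ae_j$ lie in the span of $f_0,\dots,f_j$. So the component $D$ of $Ax-Y$ orthogonal to this span is the unread block applied to $(I-\Pi_j)x$. Given $\cF_j$, it has law $N(0,u_jI_{m-j-1})$ under $P_0$. Since $L(x)$ is an $\cF_j$-measurable multiple of $e^{-\|D\|^2/2}$,
\begin{equation}
\label{eq:Lj}
L_j(x)=(1+u_j)^{-(m-j-1)/2}\exp\left\{\frac{\|Y\|^2}2-\frac12\sum_{i=0}^j\ip{f_i}{Y-Ax}^2\right\}.
\end{equation}
For the same reason, the conditional law of $D$ under $P_x$ is $N(0,\frac{u_j}{1+u_j}I_{m-j-1})$. This gives (i).

(ii) We apply the factors of $E_j(x)$ in the order of the run, using \eqref{eq:fresh} and $\tau_{i-1}^2=\tau_i^2+\alpha_i^2/m$.
\begin{itemize}
\item The factor $\exp\{\|Y\|^2/2-b_0^2/(2\tau_0^2)\}$ has mean $\tau_0^m$. It changes the law of $Y$ to $N(0,\tau_0^2I)$.
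\item For $i\ge1$, the factor $\exp\{-b_i^2/(2\tau_i^2)\}$ has conditional mean $(\tau_i/\tau_{i-1})^{m-i}$. It changes the conditional law of $mh_i^2$ to that of $(\tau_i/\tau_{i-1})^2\chi^2_{m-i}$.
\item The factor $\exp\{\beta_i\ip{g_i}{x-z_i}-\beta_i^2\|x-z_i\|^2/(2m)\}$ has conditional mean one. It shifts the conditional mean of $g_i$ to $\beta_i(x-z_i)/m$.
\end{itemize}
The product of these means is the denominator of $E_j(x)$, so we obtain a probability measure. Under it, each of $Y$, $h_i$ and $g_i-\beta_i(x-z_i)/m$ is independent of what precedes it. They are therefore mutually independent, and the $\beta_i$ depend only on $\|Y\|$ and the $h_i$. Substituting into \eqref{eq:update} gives both formulas.

(iii) Hold $Y$, $e_i$, $h_i$ and $g_i$ fixed. First evaluate $\tau_i,z_i,b_i,\beta_i$ and $E_j(x)$ at the unrounded values $r=\|x\|$ and $\alpha_i=\ip{e_i}{x}$. Then $z_i=\Pi_ix$ and $\tau_i^2=1+u_i$. For $i\ge1$, $f_i$ is orthogonal to $Y,Ae_1,\dots,Ae_{i-1}$. So for every $i\ge0$,
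$$
\ip{f_i}{Y-Ax}=b_i-\ip{g_i}{x-z_i}.
$$
Using $b_i=\beta_i\tau_i^2$, the $i$th summand in $E_j(x)$ becomes
$$
\tfrac12\beta_i^2-\beta_i\ip{f_i}{Y-Ax}\ \ge\ -\tfrac12\ip{f_i}{Y-Ax}^2 .
$$
Comparison with \eqref{eq:Lj} gives $L_j(x)\le\tau_0\cdots\tau_jE_j(x)\le(R+1)^{t+1}E_j(x)$.

Now move $(r,\alpha_1,\dots,\alpha_j)$ along a segment to its rounded value. On this segment every $\tau_i\ge1$, and all other quantities are at most $k^C$ in size. So $\log E_j(x)$ and $\tau_j^2$ are $k^C$-Lipschitz there, with $C$ independent of $C_1$. For large $C_1$, each changes by at most $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix a small $\epsilon>0$. All $o(1)$ terms below are uniform in $p$. With probability $1-o(1)$, the norms $\|Y\|$, $\|A\|$ and $\|\xi_i\|$ are all at most $k^{2a}/2$. The size bounds of Lemma~\ref{lem:run}(iii) then hold in every run.

Let $\bar L=\int L\,dp$. For the run whose guess fits $X$, write
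$$
\iota=\log\frac{L(X)}{\bar L},\qquad \iota_j=\log\frac{dq_{\theta_j,\lambda_j}}{dp}(X),\qquad u_j=\frac{\|(I-\Pi_j)X\|^2}m .
$$
We will show that $\iota-\iota_j$ is at most about $\Phi$ for some $j$. We use the following fact twice. The law of everything the sampler sees has density $\bar L$ with respect to $P_0$. So if $H\ge0$ and $\EE_0H=1$, then $\EE[H/\bar L]=1$.

{\em Step 1: the total information.} Let $H$ be the average of $L$ over the centers of the covering balls, and let $x^\circ$ be a center within distance one of $X$, chosen as a function of $X$. With probability $1-o(1)$ we have $L(x^\circ)\le e^kH\le ke^k\bar L$. Also
$$
\log\frac{L(X)}{L(x^\circ)}=\ip{W}{A(X-x^\circ)}+\tfrac12\|A(X-x^\circ)\|^2
$$
has expected absolute value at most $2$. So with probability $1-o(1)$,
\begin{equation}
\label{eq:info}
\iota\le(1+\epsilon)k .
\end{equation}

{\em Step 2: the centers.} We claim that with probability $1-o(1)$, the fitting run satisfies
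\begin{equation}
\label{eq:good}
\lambda_j\ge\frac{1-\epsilon}{\tau_j^2}
\qquad\text{and}\qquad
\frac{(1-\epsilon)\lambda_j}2\|X-\bar c(\theta_j,\lambda_j)\|^2\le\iota_j+\epsilon k
\end{equation}
for all $j<t$. Fix any guess and any $j$, and consider \eqref{eq:good} for that run under the joint law $p(dx)E_j(x)P_0$. By Lemma~\ref{lem:run}(ii) and the chi-square tail bound, the first inequality fails with probability at most $(t+1)e^{-\epsilon^2m/8}$. Under this law $\lambda_j$ is independent of $X$. So Lemma~\ref{lem:center} applies given $\lambda_j$, and the second inequality fails with probability at most $e^{-\epsilon^2k}$.

The true joint law of $X$ and $\cF_j$ is $p(dx)L_j(x)P_0$. Under it, the probability that the hypotheses of Lemma~\ref{lem:run}(iii) hold while \eqref{eq:good} fails is at most $K$ times the sum of these two bounds. We sum over all guesses and all $j$. Since $tK|\Gamma|=e^{o(k)}$ by \eqref{eq:overhead}, the claim follows.

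The center $c_{j+1}$ is computed from fresh calls. So with probability at least $1-t/k$, the fitting run also has $\|c_{j+1}-\bar c(\theta_j,\lambda_j)\|\le1$ for all $j<t$.

{\em Step 3: a dichotomy.} Work on the events of Steps 1 and 2, and suppose that $\iota-\iota_j\ge\Phi$ for every $j<t$. Put $\kappa=2k/m\le2a$. By \eqref{eq:info} and \eqref{eq:Phi},
$$
\iota_j\le\tfrac m2(1-e^{-\kappa})+\epsilon k .
$$
Since $\Pi_{j+1}c_{j+1}=c_{j+1}$, we have $mu_{j+1}\le\|X-c_{j+1}\|^2\le(1+\epsilon)\|X-\bar c(\theta_j,\lambda_j)\|^2+2/\epsilon$. Combining this with \eqref{eq:good} and $\tau_j^2\le1+u_j+1/k$ gives, for large $k$,
$$
u_{j+1}\le\rho\,(1+u_j),\qquad \rho=1-e^{-\kappa}+C\epsilon\kappa .
$$
For small $\epsilon$, $\rho$ is bounded away from one and $\rho/(1-\rho)\le(1+C\epsilon)u^*$. If $m>k^{3/2}$, then also $\rho\le Ck^{-1/2}$. In both cases our choice of $t$ gives $\rho^tR^2\le1$. As $u_0\le R^2/m$ and $1/m=o(u^*)$, we conclude that
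\begin{equation}
\label{eq:dichotomy}
\text{either}\quad\min_{j<t}(\iota-\iota_j)<\Phi\qquad\text{or}\qquad u_t\le(1+C\epsilon)u^* .
\end{equation}

{\em Step 4: the information left after the last round.} For each guess, $\int E_t\,dp$ has mean one under $P_0$. So with probability at least $1-1/k$, it is at most $k|\Gamma|\bar L$ for all guesses at once. Lemma~\ref{lem:run}(iii) then gives
$$
\iota-\iota_t\le\log\frac{L(X)}{L_t(X)}+\log(kK|\Gamma|).
$$
The event that a given guess fits $X$ is determined by $X$ and the $\cF_t$ of its run, and these events partition the sample space. So the variable $T$ of Lemma~\ref{lem:run}(i) has law $\chi^2_{m-t-1}$ in the fitting run too. By Chebyshev's inequality, with probability at least $1-\epsilon$,
$$
\log\frac{L(X)}{L_t(X)}\le\psi(u_t)+u_t\sqrt{m/\epsilon}.
$$
In the second case of \eqref{eq:dichotomy}, $\psi(u_t)\le(1+C\epsilon)\Phi$ by \eqref{eq:scale}. In that case also $u_t\sqrt{m/\epsilon}\le C\sqrt{\Phi/\epsilon}\le\epsilon\Phi+\log k$ for large $k$.

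Let $\omega=d\pi/d\bar q$. Then $\omega(X)\le(t+1)|\Gamma|\min_je^{\iota-\iota_j}$. Combining the two cases, with probability at least $1-\epsilon-o(1)$,
\begin{equation}
\label{eq:weight}
\omega(X)\le M_0:=k^{Ct}e^{(1+C\epsilon)\Phi}.
\end{equation}

{\em Step 5: resampling.} Under the size bounds, the integrand in \eqref{eq:path} is at most $k^C$ in absolute value. By Chebyshev's inequality and a union bound, $k^{Ct}$ calls estimate every listed $\log Z(\theta,\lambda)$ to within $\epsilon$, with probability $1-o(1)$. The weights in step 4 of Figure~\ref{fig:alg} are then proportional to $\omega$ up to factors $e^{\pm\epsilon}$.

Condition on $A$, $Y$, the list and these estimates. Let $x_2,\dots,x_M$ be independent draws from $\bar q$, so that $\EE\,\omega(x_i)=1$. By symmetry and Jensen's inequality, the law of the output is at least
$$
e^{-2\epsilon}M\,\EE\left[\frac{\omega(x)}{\omega(x)+\sum_{i\ge2}\omega(x_i)}\right]\bar q(dx)
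\ \ge\ e^{-2\epsilon}\frac{M}{M+\omega(x)}\,\pi(dx).
$$
Its total variation distance from $\pi$ is thus at most $2\epsilon+\int\frac{\omega}{M+\omega}\,d\pi$.

Under the same conditioning, $X$ has law $\pi$. Take $M=\lceil M_0/\epsilon\rceil$ and average, using \eqref{eq:weight} and the convexity of total variation. The error is at most $4\epsilon+o(1)$. The total work is at most $k^{Ct}M$. By \eqref{eq:overhead}, this proves the theorem when $\epsilon$ is small enough.
\end{proof}

\subsection{The Lower Bound}

Throughout this section we assume the hypotheses of Theorem~\ref{th:lower}. We condition on $A$ and assume that
\begin{equation}
\label{eq:A}
|\tr(AA^T)/d-1|\le m^{-1/2},\qquad \|A\|\le\sqrt{d/m}+2 .
\end{equation}
This holds if $AA^T=(d/m)I$, and it holds with probability $1-o(1)$ for Gaussian $A$.

Define $u$ by $\frac m2\log(1+u)=k-k^{3/4}$, and put $s=mu$ and $N=e^k/2$. Then $u=(1-o(1))u^*$, $s=\Theta(k)$ and $u\sqrt m\to\infty$. Let $\mu$ be the uniform distribution on the sphere of radius $\sqrt s$ in $\RR^d$. A {\em cap} is the intersection of this sphere with a closed half-space. For every unit vector $e$, the standard cap estimate gives
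\begin{equation}
\label{eq:captail}
\mu\{\ip{x}{e}^2>6sk/d\}\le2e^{-3k}.
\end{equation}

Let $P_Y$ be the projection orthogonal to $Y$, and now let $\bar L=\int L\,d\mu$. For a small constant $\zeta>0$, define the subset of the sphere
$$
G=\left\{x:\ \|P_YAx\|^2\le\frac{(1+\zeta u)s}{1+u},\quad L(x)\le N\bar L\right\}.
$$
The next lemma says that the true image lies in $G$, although $G$ is a tiny part of every cap that is not too small.

\begin{lemma}
\label{lem:G}
Let $\Delta=e^{-(1-\eta)\Phi}$. If $\zeta$ is small enough in terms of $a$ and $\eta$, then the following hold.
\begin{enumerate}
\item[(i)] If $X\sim\mu$ in \eqref{eq:model}, then $X\in G$ with probability $1-o(1)$.
\item[(ii)] For large $k$, every $Y\neq0$, and every cap $B$ with $\mu(B)\ge e^{-k}$, we have $\mu(G\cap B)\le\Delta\,\mu(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:A}, $\|AX\|^2$ has mean $s+O(s/\sqrt m)$ and variance at most $2s^2\tr((AA^T)^2)/d^2=O(s^2/m)$. It follows that $\ip{Y}{AX}=s+O_P(\sqrt k)$ and $\|Y\|^2=m+s+O_P(\sqrt m)$. Since $s/\sqrt m=o(su)$,
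$$
\|P_YAX\|^2=\|AX\|^2-\frac{\ip{Y}{AX}^2}{\|Y\|^2}=\frac{s}{1+u}+o_P(su).
$$
This gives the first condition in $G$.

For the second, let $H$ be the density of $N(0,(1+u)I)$ with respect to $N(0,I)$, evaluated at $Y$. Then $\EE[H/\bar L]=1$, so $H\le k\bar L$ with probability at least $1-1/k$. Finally,
$$
\log\frac{L(X)}{H}=\frac m2\log(1+u)+\frac{\|AX\|^2+2\ip{W}{AX}-u\|W\|^2}{2(1+u)}=k-k^{3/4}+O_P(\sqrt k).
$$

(ii) Let the unit vector $e$ be the axis of $B$. A point drawn from $\mu(\cdot\mid B)$ can be written as $x=ye+\sqrt{s-y^2}\,g/\|g\|$, where $g$ is a standard Gaussian vector in $e^\perp$ independent of the scalar $y$. By \eqref{eq:captail} and the chi-square tail bound, the inequalities
$$
y^2\le6sk/d,\qquad\|g\|^2\le(1+\zeta u)d
$$
fail with total probability at most $2e^{-2k}+e^{-d\zeta^2u^2/8}$. This is at most $e^{-\Phi}$ for large $k$, because $\Phi\le k$ and $du^2/\Phi\to\infty$. Since $k/d=o(u)$, the two inequalities imply that
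$$
\frac{s-y^2}{\|g\|^2}\ge\frac{s}{d(1+\zeta u)^2}.
$$

Let $P'$ be the projection orthogonal to both $Y$ and $Ae$. Then
$$
\|P_YAx\|^2\ge\|P'Ax\|^2=\frac{s-y^2}{\|g\|^2}\,\|P'Ag\|^2 .
$$
The variable $\|P'Ag\|^2$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues $\ell_i$ of $P'AA^TP'$. Put $\Lambda=\|A\|^2$ and $\Sigma=\sum_i\ell_i$. By \eqref{eq:A}, $\Sigma\ge\tr(AA^T)-2\Lambda\ge d(1-2m^{-1/2})$. So for large $k$ we have $\Sigma\ge d/(1+\zeta u)$ and $\Sigma/(m\Lambda)\ge1-o(1)$.

Outside the exceptional event, $x\in G$ therefore forces
$$
\|P'Ag\|^2\le\frac{(1+\zeta u)^4}{1+u}\,\Sigma\le\frac{\Sigma}{1+u'},\qquad u'=(1-C\zeta)u .
$$
By concavity, $\log(1+u'\ell_i/\Lambda)\ge(\ell_i/\Lambda)\log(1+u')$. The Chernoff bound for the last event is thus
$$
\exp\left\{\frac{u'\Sigma}{2\Lambda(1+u')}\right\}\prod_i\left(1+\frac{u'\ell_i}{\Lambda}\right)^{-1/2}
\le\exp\left\{-\frac{\Sigma}{m\Lambda}\,\psi(u')\right\}.
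$$
By \eqref{eq:scale}, $\psi(u')\ge(1-o(1))(1-C\zeta)^2\Phi$. This proves (ii) for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let the codebook $\cC$ consist of $X\sim\mu$ together with an independent Poisson process of intensity $N\mu$. By exchangeability, $X$ is uniform on $\cC$ given the set $\cC$. So this is the model \eqref{eq:model} with a random prior, uniform on $\cC$ and independent of $A$. With probability $1-o(1)$ we have $|\cC|\le e^k$, and then this prior lies in $\cP(k,R)$ for large $k$.

Condition on $(A,Y)$, which determines $G$. Let $\cC'$ be the set of Poisson points outside $G$, and let $\cC''=\cC\cap G$. These two sets are independent, and $\cC=\cC'\cup\cC''$ whenever $X\in G$. The conditional density of $X$ with respect to $\mu$ is $L/\bar L$, which is at most $N$ on $G$. Hence for every measurable set $B$,
\begin{equation}
\label{eq:intensity}
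\EE\,|\cC''\cap B|\le2N\mu(G\cap B).
\end{equation}

{\em Step 1: $\cC'$ has no large holes.} Let $n_0=50dk$. We claim that with probability $1-o(1)$,
\begin{equation}
\label{eq:holes}
|\cC'\cap B|\ge N\mu(B)/4\qquad\text{for every cap $B$ with }N\mu(B)\ge n_0 .
\end{equation}
Lemma~\ref{lem:G}(ii) gives $\mu(G)\le\Delta$, so $n=|\cC'|$ lies in $[0.9N,1.1N]$ with probability $1-o(1)$. Given $n$, the points of $\cC'$ are independent with law $\nu=\mu(\cdot\mid G^c)$. The same lemma gives $\nu(B)\ge0.9\mu(B)$ for the caps in \eqref{eq:holes}.

Let $\nu_n$ be the empirical measure of $\cC'$. Half-spaces have VC dimension $d+1$, so the relative Vapnik--Chervonenkis inequality \cite{anthony} states that, for $y>0$,
$$
\Pr\left\{\nu(B)-\nu_n(B)>y\sqrt{\nu(B)}\ \text{ for some cap }B\right\}\le4(2n+1)^{d+1}e^{-ny^2/4}.
$$
Take $y^2=n_0/(5N)$. The right side is then at most $4e^{(d+1)(k+1)-2dk}=o(1)$. Outside this event, $\nu_n(B)\ge\nu(B)/2$ for the caps in \eqref{eq:holes}. This proves the claim.

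{\em Step 2: one call rarely notices $\cC''$.} Fix a set $\cC'$ satisfying \eqref{eq:holes}, and fix $(v,\gamma)$. We compare the replies for the codebooks $\cC'$ and $\cC'\cup\cC''$.

On the sphere, the generator gives a point $x$ the weight $w(x)=e^{\ip{v}{x}/\gamma^2}$. Let $B_0$ be the cap with axis $v$ and $N\mu(B_0)=n_0$, taking any axis if $v=0$. Let $\bar w=\min\{w,\min_{B_0}w\}$. This function equals $w$ outside $B_0$, and it is a positive mixture of indicators of caps that contain $B_0$. So \eqref{eq:intensity}, \eqref{eq:holes} and Lemma~\ref{lem:G}(ii) give
$$
\Pr\{\cC''\cap B_0\ne\emptyset\}\le2\Delta n_0,\qquad
\EE\sum_{\cC''}\bar w\le2\Delta N\!\int\!\bar w\,d\mu,\qquad
\sum_{\cC'}w\ge\frac N4\int\!\bar w\,d\mu .
$$
Let $\phi$ be the fraction of the total weight that lies on $\cC''$. It follows that $\EE\phi\le2\Delta n_0+8\Delta\le3\Delta n_0$.

For a generator call, the two reply laws are at total variation distance $\phi$. For a denoiser call, the two means differ by at most $2\sqrt s\,\phi$, so the distance is at most $\sqrt s\,\phi/\delta$. For the proximal map at $v\ne0$, the replies can differ only if $\cC''$ meets $B_0$, because $\cC'$ has a point in $B_0$. At $v=0$ the proximal map is the generator. In every case, the expected distance is at most $3\Delta n_0\sqrt s/\delta$.

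{\em Step 3: the whole run.} Run the sampler on the codebook $\cC'$, and call its output $\hat X'$. The queries of this run are independent of $\cC''$. The total variation distance between this run and the run on $\cC'\cup\cC''$ is at most the expected sum of the distances between the reply laws at these queries. By Step 2, its average over $\cC''$ is at most
$$
\frac{\delta}{d^3\Delta}\cdot\frac{3\Delta n_0\sqrt s}{\delta}=O\left(\frac{k^{3/2}}{d^2}\right)=o(1).
$$

The output $\hat X'$ is also independent of $\cC''$. Let $e$ be a unit vector of which $\hat X'$ is a multiple. By \eqref{eq:captail} and \eqref{eq:intensity}, with probability at least $1-4Ne^{-3k}$, every $x\in\cC''$ has $\ip{x}{e}^2\le6sk/d$. All of $\cC''$ is then at distance at least $D_0=\sqrt{s(1-6k/d)}$ from $\hat X'$.

Now remove the conditioning on $(A,Y)$ and use Lemma~\ref{lem:G}(i). With probability $1-o(1)$, the actual output satisfies
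$$
|\cC|\le e^k,\qquad X\in\cC\cap G,\qquad \mathrm{dist}(\hat X,\cC\cap G)\ge D_0 .
$$
By averaging, the same holds with conditional probability $1-o(1)$ for some fixed codebook $\cC$. Let $p$ be uniform on it. The function $\varphi=\min\{D_0,\mathrm{dist}(\cdot,\cC\cap G)\}$ is determined by $(A,Y)$, is $1$-Lipschitz, and takes values in $[0,D_0]$. Given $(A,Y)$, $X$ has law $\pi$, so
$$
\EE\left[\int\varphi\,d\hat\pi-\int\varphi\,d\pi\right]=\EE\varphi(\hat X)-\EE\varphi(X)\ge(1-o(1))D_0 .
$$
Since $D_0=(1-o(1))\sqrt s$, both conclusions follow.
\end{proof}

\end{document}
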